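# A Short Proof that m-A\* Is Correct and, for Consistent Heuristics, Optimally Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter, Flerova and Marinescu introduced m-A\*, a best-first algorithm for the m best solutions of a search problem, and showed that it is sound, complete and optimally efficient. We give a short, self-contained proof of this result, reading their duplicate rule as keeping the m cheapest copies of a node. Optimal efficiency takes one paragraph and uses no fact about the execution of m-A\*. It holds against algorithms that learn the graph by expanding nodes, for consistent heuristics on graphs and for admissible heuristics on trees. An example shows that admissibility alone is not enough on graphs. The other properties follow from one proposition that assumes nothing about the heuristic. For consistent heuristics we also handle ties: under a suitable tie-breaking rule, m-A\* expands no node that a given correct competitor skips.

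## 1 Introduction

A\* with a consistent heuristic does no avoidable work, apart from ties: every correct search algorithm with the same information must expand each node whose evaluation is below the optimal cost (Dechter and Pearl 1985). Dechter, Flerova and Marinescu (2012), henceforth DFM, carried this theory over to the m best solutions. Their main theorem says that m-A\* is optimally efficient, with the m-th best cost in the role of the optimal cost. Their paper omits the proofs, which appear in the journal version (Flerova, Marinescu and Dechter 2016).

This note shortens the argument. 1) We derive soundness and completeness, for admissible heuristics, from a single proposition about stored paths (Section 3.2). 2) We prove optimal efficiency by looking at one path and choosing one number (Section 3.3). This covers consistent heuristics, for which DFM specify m-A\*, and admissible heuristics on trees. It can be read directly after Section 2. 3) For consistent heuristics, the same proposition gives the bound of m expansions per node and extends optimal efficiency to ties (Section 3.4). 4) We show that optimal efficiency fails for merely admissible heuristics on graphs (Section 3.5).

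Two earlier arguments are closest to ours.

- Dechter and Pearl (1985) defeat a competitor by hiding a new goal behind a node that it skipped, and the journal version of DFM adapts this to m solutions. We keep this idea, which is theirs. We remove three steps that surround it: a margin computed over all surely expanded nodes, a global admissibility argument for the altered graph, and an analysis of best-first search on that graph.
- Keeping only m paths per node is a standard device in k-shortest-path search. A recent correctness proof (arXiv:2612.36028) uses the same case distinction as our Proposition 1. We state the invariant for every moment of the search and for any heuristic, so that one induction serves all the properties.

Section 4 gives further credit and comparison. No proof below relies on a cited result.

## 2 Background

An *instance* consists of a directed graph G = (N, E) with nonnegative arc weights c, a start node n₀ from which every node is reachable, a set of goal nodes, and a heuristic h: N → [0, ∞) that vanishes at goals. Search does not continue past a goal, so goals have no outgoing arcs. The graph may be infinite. In that case we make the usual assumptions that out-degrees are finite, that weights are bounded below by a positive constant, and that at least m solutions exist. Products of probabilities are handled by taking negative logarithms.

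A *path* always starts at n₀ and may repeat nodes. It counts as one of its own prefixes. A *solution* is a path that ends at a goal. For a path π ending at n, let g(π) be its cost, and put

$$f(\pi)=g(\pi)+h(n),\qquad F(\pi)=\max\{f(\pi') : \pi' \text{ is a prefix of } \pi\}.$$

Let $C_i^*$ be the i-th smallest solution cost, counted with multiplicity, or ∞ if there are fewer than i solutions. Following DFM, a path is *dominated* if $F(\pi)<C_m^*$, and a non-goal node is *surely expanded* if it lies on a dominated path. Prefixes of dominated paths are dominated, so such a node is the last node of a dominated path.

The heuristic is *admissible* if h(n) never exceeds the cost of a route from n to a goal. Equivalently, F(σ) = g(σ) for every solution σ. It is *consistent* if h(n) ≤ c(n, n′) + h(n′) for every arc. In that case f never decreases along a path, so F = f and h is admissible.

A *search algorithm* is a deterministic procedure that starts from n₀ and learns the graph only by expanding nodes. Expanding a node reveals its outgoing arcs and their weights. The name, heuristic value and goal status of each node seen so far are available, and output paths are built from revealed arcs. The algorithm is *correct* on an instance if it returns m distinct solutions and omits none that is cheaper than a returned one, or returns all solutions when there are fewer than m. A randomized algorithm that is correct for every choice of its random bits is covered by fixing those bits.

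## 3 Best-First Search for m Solutions

### 3.1 The Algorithm

We identify each copy of a node with the path that leads to it. A path is *stored* if it is in OPEN or CLOSED. A path ρ *covers* a path π if both end at the same node and g(ρ) ≤ g(π). Covering is reflexive and transitive, and it implies f(ρ) ≤ f(π).

**Algorithm 1: m-A\***

1. Put the one-node path n₀ in OPEN. CLOSED is empty.
2. If OPEN is empty, stop.
3. Select a path π of least f in OPEN, breaking ties in any way, and move it to CLOSED.
4. If π is a solution, output it, and stop if it is the m-th output. If π is not a solution, expand its last node and put all one-arc extensions of π in OPEN.
5. While some path in OPEN is covered by m other stored paths, discard one such path. Then go to step 2.

Step 5 needs a comment. The pseudocode in DFM discards a new copy whenever m copies are present, without comparing costs. Read literally, this can lose the optimum. For m = 1, h = 0 and a goal t, take c(n₀, t) = 3 and c(n₀, a) = c(a, t) = 1: the cheaper path to t arrives second and is dropped. Step 5 is the natural reading, in which the cheapest copies survive. Theorem 2 does not depend on this point.

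DFM list four properties of m-A\*. We prove them as follows:

1. soundness and completeness (Theorem 1);
2. optimal efficiency (Theorem 2, with ties treated in Theorem 4);
3. at most m expansions per node for consistent h (Theorem 3);
4. dominance of better heuristics (Corollary 1).

### 3.2 m-A\* Is Sound and Complete

We always inspect the lists when the algorithm is at step 2. Let μ be the least f-value in OPEN, or ∞ if OPEN is empty. Call a path *settled* if CLOSED contains either that path or m paths that cover it.

**Proposition 1.** *For any heuristic, if a path π is not settled, then some path in OPEN covers a prefix of π. In particular, μ ≤ F(π).*

*Proof.* A discarded path is always covered by m stored paths. This holds when it is discarded, and if one of the m is discarded later, the m paths covering that one take over.

Suppose that no path in OPEN covers a prefix of π. We show by induction on length that every prefix π′ is settled. Either π′ itself or m paths covering it have been generated. For the one-node prefix this is step 1. For a longer one, the preceding prefix is settled, and step 4 extended the closed paths that settle it by the last arc of π′.

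If none of these generated paths has been discarded, they are all stored. If one has been, then m stored paths cover it, and hence cover π′. So π′ is stored or m stored paths cover it. By assumption none of these is in OPEN, so π′ is settled. ∎

**Theorem 1 (soundness and completeness).** *If h is admissible, m-A\* terminates and outputs m best solutions in order of cost, or all solutions in that order if there are fewer than m.*

*Proof.* At step 2, CLOSED holds fewer than m solutions, so a solution is settled only if it has been output. Proposition 1 therefore gives

$$\mu\le F(\sigma)=g(\sigma)\quad\text{for every solution }\sigma\text{ not yet output.}\tag{1}$$

A selected solution has cost μ, so it is a cheapest remaining one. If OPEN is empty, no solution remains.

For termination, note that no path is selected twice and that all prefixes of a selected path have been selected. Suppose G is finite. A generated path that visits its last node m + 1 times is covered by m of its own closed prefixes, so it is discarded. Hence selected paths have at most m|N| nodes. If G is infinite, (1) shows that selected paths cost at most $C_m^*<\infty$, and there are finitely many such paths. ∎

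**Corollary 1.** *If h is admissible, every run of m-A\* expands every surely expanded node. If h₁ ≤ h₂ are admissible, every node surely expanded under h₂ is expanded by m-A\* with h₁.*

*Proof.* By Theorem 1, $\mu=C_m^*$ at the last visit to step 2. By Proposition 1 every dominated path is then settled, so some path to its last node is closed. For the second claim, lowering h cannot raise F. ∎

### 3.3 m-A\* Is Optimally Efficient

The main theorem uses only the definitions of Section 2.

**Theorem 2 (m-optimal efficiency).** *A search algorithm B expands every surely expanded node in each of the following cases:*

*(a) h is consistent, and B is correct on all instances with a consistent heuristic;*

*(b) G is a tree, h is admissible, and B is correct on all trees with an admissible heuristic.*

*Proof.* Suppose that a dominated path π ends at a non-goal node n that B does not expand. Choose D with $F(\pi)<D<C_m^*$. Attach a new goal to n by an arc of weight D − g(π), so that π extends to a solution of cost D. The new instance is of the same kind as the old one. In (a), the only new consistency condition is h(n) ≤ D − g(π), which says f(π) ≤ D. In (b), the graph is a tree with just one new solution, and admissibility for that solution says F(π) ≤ D. Only an expansion of n could reveal the change, so B returns the same list as before. This list omits the new solution, yet it has fewer than m entries or has an entry of cost $C_m^*>D$. So B is not correct on the new instance, a contradiction. ∎

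Case (a) is DFM's Theorem 2. It applies in particular to every algorithm that is correct for all admissible heuristics. The new arc has positive weight, so the proof also works if zero weights are forbidden.

### 3.4 m-A\* with a Consistent Heuristic

When F = f, the argument that Theorem 1 applies to goals applies to every node.

**Theorem 3.** *If h is consistent, m-A\* selects at most m paths to any node n, and the i-th of them is an i-th cheapest path to n. At step 2, at most m paths to n are stored.*

*Proof.* Suppose that a path ρ to n is about to be selected while fewer than m paths to n are closed. Any cheaper path π to n has F(π) = f(π) < f(ρ) = μ. It is therefore settled, and so it is closed. Thus each of the first m paths selected to n is a cheapest one not yet closed. These m paths cover all remaining paths to n, so step 5 prevents any further selection.

If more than m paths to n were stored, the costliest of those in OPEN would be covered by all the others. Step 5 would have discarded it. ∎

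Theorem 2 is silent about nodes whose best evaluation equals $C_m^*$. Proposition 1 accounts for these as well.

**Theorem 4 (ties).** *Let h be consistent, let B be correct on all instances with a consistent heuristic, and let S be the set of nodes that B expands. If m-A\* breaks ties in favor of paths ending in S or at a goal, it expands only nodes of S.*

*Proof.* Suppose that m-A\* is about to select a path ρ ending at a non-goal node outside S. By Theorem 2, $f(\rho)=F(\rho)\ge C_m^*$. So $C_m^*$ is finite and B returns m solutions. One of them, σ, has not yet been output by m-A\*, and hence is not settled.

By Proposition 1, some path ρ′ in OPEN covers a prefix of σ. Then

$$f(\rho')\le g(\sigma)\le C_m^*\le f(\rho).$$

Also, ρ′ ends at a node of σ, which is in S or is a goal. So ρ′ is preferred to ρ, a contradiction. ∎

Thus Theorem 2(a) stays true if "surely expanded" is taken to mean "expanded under every tie-breaking rule". The rule in Theorem 4 depends on B and on the instance, and need not be DFM's preference for deeper nodes.

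### 3.5 The Case of Inconsistent h on Graphs

DFM assume consistency when they specify m-A\*, but do not repeat the assumption in their Theorem 2. It cannot be dropped. For m = 1 this is known (Dechter and Pearl 1985), and the same phenomenon occurs for every m.

**Proposition 2.** *For every m there is a search algorithm that is correct on all instances with an admissible heuristic and that skips a surely expanded node on one of them.*

*Proof.* Take non-goal nodes n₀, u, n and goals t, t₁, …, tₘ, with arcs

$$c(n_0,u)=c(n_0,n)=c(u,n)=1,\qquad c(n,t)=9,\qquad c(n_0,t_i)=3.$$

Let h(u) = 10 and h = 0 elsewhere. This heuristic is admissible and $C_m^*=3$. The path (n₀, n) has F = 1, so n is surely expanded.

Let B expand n₀ and then u, comparing what it sees with this instance. At the first disagreement it runs m-A\* from the start, which is correct by Theorem 1. If there is no disagreement, it returns the m paths (n₀, tᵢ) without expanding n.

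This answer is correct on every admissible instance that agrees with what B saw. Since h(u) = 10 and c(u, n) = 1, every route from n to a goal costs at least 9. Every other solution passes through n, and so costs at least 10. ∎

## 4 Related Work

The earlier proofs are described here partly from memory. Nothing in Section 3 depends on these descriptions.

*Optimal efficiency.* Dechter and Pearl (1985), and after them Flerova, Marinescu and Dechter (2016), give the hidden arc the weight h(n) + δ. Here δ is half the gap between the target cost and the largest evaluation of a surely expanded node. They then need h to be admissible on the altered graph, and they use the theory of best-first search to show that it finds the hidden goal.

None of these steps is needed in Theorem 2. One path determines a usable weight. Consistency is checked on one arc. The existence of the new solution already refutes B, whether or not another algorithm finds it. For m = 1, similarly direct versions are taught in courses, with a hidden arc of weight h(n) (for example, Leyton-Brown 2008). Our choice of D keeps the weight positive and also covers inconsistent heuristics on trees.

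Our model of a competitor follows Dechter and Pearl and Eckerle et al. (2017). The case m = 1 of Theorem 4 is due to Dechter and Pearl. Holte and Zilles (2019) re-examine their results for general cost algebras, and Fukunaga (2026) compares specific tie-breaking rules.

*Correctness.* Proposition 1 is an m-path form of the lemma of Hart, Nilsson and Raphael (1968) that OPEN always meets an optimal path. Limiting the number of expansions per state appears, for example, in Mohri and Riley (2002). The distinction between "all extensions survive" and "one is discarded in favor of m others" appears in arXiv:2612.36028, for a grid search that is run until OPEN is empty. In the form used here, it gives soundness, sure expansion, the order of re-expansions and the treatment of ties, each in a few lines.

*Other algorithms.* K\* (Aljazzar and Leue 2011) and BELA\* (Linares López and Herman 2024) avoid repeated expansions of a node. This does not conflict with optimal efficiency, which concerns the set of expanded nodes and not the number of expansions or the running time.

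## 5 Conclusion

The basic theory of m-A\* rests on two short, independent arguments. An unsettled path always has a prefix covered in OPEN, which gives correctness for admissible heuristics and the bound of m expansions for consistent ones. A skipped node on a dominated path can hide a better solution, which gives optimal efficiency for consistent heuristics on graphs and admissible heuristics on trees. Both arguments descend from classical ones, and the simplification lies in showing that nothing further is required.
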